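# KEEPING THE RATE WHILE DROPPING THE ASYMPTOTICS: AN ELEMENTARY PROOF OF MINIMAX OPTIMALITY FOR DIRECTIONAL DP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under $(\alpha,\varepsilon)$-Rényi differential privacy (DP) with angular sensitivity $\theta$, von Mises–Fisher (vMF) noise releases a direction with angular error $\Theta(\theta/\sqrt\varepsilon)$, and this rate is minimax optimal. The existing proof uses Bessel asymptotics, a packing of the sphere, a chain of adjacent inputs, and Le Cam's method. We give a proof that uses none of them. Privacy follows because one integral is decreasing. Accuracy follows by halving the angle in the same integral. The lower bound follows by estimating one Fourier coefficient in two ways. All constants are explicit and no limit is taken. The proof gives the rate whenever $\varepsilon$ and $\theta/\sqrt\varepsilon$ are bounded, and we show that neither condition can be removed.

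## 1 INTRODUCTION

Anonymous (2026), called *the source* below, privatizes a vehicle trajectory by adding vMF noise to each heading. Its main theoretical result is Theorem 6: this noise has angular error $\Theta(\theta/\sqrt\varepsilon)$, and every $(\alpha,\varepsilon)$-Rényi DP mechanism has worst-case error $\Omega(\theta/\sqrt\varepsilon)$. The upper bound starts from a Bessel-function formula for the privacy loss (Theorem 1 there) and applies two asymptotic approximations. The lower bound reduces estimation to testing between distant inputs. Since the resulting rate is that of ordinary Gaussian noise, one may ask:

> *Can both bounds be obtained directly from the vMF density and the privacy constraint on adjacent inputs?*

Three short calculations suffice. Our contributions are as follows:

1. **We prove the upper bound without special functions.** The normalizing integral $Z$ is decreasing and satisfies $Z(\kappa/2)\le 2^{d-1}Z(\kappa)$. These facts give privacy (Theorem 1) and accuracy (Lemma 2).
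2. **We prove the lower bound from one Fourier coefficient.** Accuracy forces the coefficient to be near $1$, and privacy keeps it away from $1$ (Theorem 3). The same inequality shows that our estimate of the vMF error has the right order.
3. **We determine the range of the theorem.** The source states no parameter range and argues for large concentration and $\varepsilon\to0$. We cover all bounded $\varepsilon$ and $\theta/\sqrt\varepsilon$. If either is unbounded, the lower bound $\Omega(\theta/\sqrt\varepsilon)$ is false (Proposition 6).

Appendix A contains the entire proof and does not depend on Appendix B.

## 2 RELATED WORK

**Directional DP.** The vMF mechanism is due to Weggenmann & Kerschbaum (2021). Kitagawa & Rowley (2022, Proposition 3.1) computed the Rényi divergence between vMF distributions, and Biswas et al. (2025) used it for privacy accounting. The identity in our Theorem 1 is this known formula. Estimates for the vMF family usually go through Bessel expansions or Bessel-ratio inequalities (Amos, 1974; Mardia & Jupp, 2000). We instead use the familiar device of bounding a moment by a ratio of normalizing constants.

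**Manifold DP.** Chang et al. (2026) obtain Gaussian-type Rényi bounds for Brownian noise on manifolds, including spheres, from a dimension-free Harnack inequality. For vMF noise, monotonicity of an integral is enough.

**Lower bounds.** Combining a total-variation privacy bound with Le Cam's method is standard (Barber & Duchi, 2014), and the source follows this route. Geng et al. (2019) find the optimal symmetric decreasing noise on the line under a total-variation constraint. Guo et al. (2022) use only adjacent inputs, through the Hammersley–Chapman–Robbins inequality. Their lower bound is on mean squared error, so it does not by itself bound the mean error.

**Fourier arguments.** Bounding a Fourier coefficient by comparing a function with its translate is the classical proof of the Riemann–Lebesgue lemma (Zygmund, 1959, Chapter II). Dong et al. (2021) interpret a privacy–accuracy trade-off as an uncertainty principle. We apply the translation argument to the output of a private mechanism along a great circle, and know of no earlier proof of this theorem by that route.

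## 3 PRELIMINARIES

### 3.1 DIFFERENTIAL PRIVACY

Fix $d\ge2$, $\alpha>1$, and $\theta,\varepsilon>0$. Two directions $u,v\in\mathbb S^{d-1}$ are *adjacent* if $\angle(u,v)\le\theta$. We allow $\theta>\pi$, in which case all pairs are adjacent. A mechanism $\mathcal M$ is a Markov kernel. It is $(\alpha,\varepsilon)$-Rényi DP (RDP) at sensitivity $\theta$ if its output densities $p,q$ on any adjacent inputs satisfy

$$D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\le\varepsilon .$$

Post-processing preserves RDP (Mironov, 2017). We therefore absorb any estimator into $\mathcal M$ and take its outputs to lie on the sphere.

Like the source, we use the following form of the inequality of Bretagnolle & Huber (1979), which is reproved in Appendix A.4:

$$D_\alpha(p\|q)\le\varepsilon\quad\Longrightarrow\quad\int|p-q|\le2\tau,\qquad \tau:=\sqrt{1-e^{-\varepsilon}}. \tag{1}$$

### 3.2 THE SPHERE AND DIRECTIONAL STATISTICS

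Scale surface measure so that the angle $\varphi$ from a fixed pole has measure $\sin^{d-2}\varphi\,d\varphi$ on $[0,\pi]$. The vMF density with center $u$ and concentration $\kappa>0$ is

$$f_{u,\kappa}(x)=\frac{e^{-\kappa(1-u^\top x)}}{Z(\kappa)},\qquad Z(\kappa)=\int_0^\pi e^{-\kappa(1-\cos\varphi)}\sin^{d-2}\varphi\,d\varphi .$$

The integrand decreases with $\kappa$, so $Z$ is decreasing. We also use $\sin t\ge2t/\pi$ for $0\le t\le\pi/2$.

### 3.3 NOTATION

The worst-case angular error and the target rate are

$$R(\mathcal M)=\sup_u\mathbb E\,\angle(\mathcal M(u),u),\qquad r=\min\{1,\theta/\sqrt\varepsilon\}.$$

As in the source, asymptotic notation treats $d$ and $\alpha$ as fixed.

## 4 METHOD: THE VON MISES–FISHER MECHANISM

On input $u$, the mechanism $\mathcal M_\kappa$ outputs a sample from $f_{u,\kappa}$. We use the concentration

$$\kappa_0=\frac{2\varepsilon}{\alpha\theta^2}.$$

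The source takes $\kappa_0$ as an approximate starting value and then solves for the concentration that spends the budget exactly. Theorem 1 shows that $\kappa_0$ itself is always private. Both choices have the same error rate (Proposition 5).

## 5 PRIVACY ANALYSIS

### 5.1 CLOSED-FORM RÉNYI DP

**Theorem 1 (Closed form and Gaussian bound).** *For $u,v\in\mathbb S^{d-1}$, let $\gamma=\sqrt{1+\alpha(\alpha-1)\|u-v\|^2}$. For every $\kappa>0$,*

$$D_\alpha(f_{u,\kappa}\|f_{v,\kappa})=\frac1{\alpha-1}\left[\kappa(\gamma-1)+\log\frac{Z(\kappa\gamma)}{Z(\kappa)}\right]\le\frac{\alpha\kappa}{2}\,\angle(u,v)^2. \tag{2}$$

*Proof sketch.* The Rényi integrand is an unnormalized vMF density of concentration $\kappa\gamma$. The logarithm is nonpositive and can be dropped. See Appendix A.1. □

### 5.2 ANGULAR ERROR

**Lemma 2 (Halving the angle).** *For every $\kappa>0$,*

$$Z(\kappa/2)\le2^{d-1}Z(\kappa)\qquad\text{and}\qquad R(\mathcal M_\kappa)\le\pi\sqrt{(d-1)/\kappa}.$$

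*Proof sketch.* Substitute $\varphi=2\psi$ in $Z(\kappa/2)$. The ratio $Z(\kappa/2)/Z(\kappa)$ bounds an exponential moment of the squared error. See Appendix A.2. □

### 5.3 OPTIMALITY AND MATCHING LOWER BOUND

**Theorem 3 (Minimax optimality).** *For all $d\ge2$, $\alpha>1$, and $\theta,\varepsilon>0$:*

*(a) Every mechanism $\mathcal M$ that is $(\alpha,\varepsilon)$-RDP at sensitivity $\theta$ satisfies*

$$R(\mathcal M)\ge\frac{e^{-\varepsilon}}{15}\,r .$$

*(b) The mechanism $\mathcal M_{\kappa_0}$ is $(\alpha,\varepsilon)$-RDP at sensitivity $\theta$, and*

$$\frac r{41}\le R(\mathcal M_{\kappa_0})\le\pi\sqrt{\alpha(d-1)}\;r .$$

*In particular, if $\varepsilon$ and $\theta/\sqrt\varepsilon$ are bounded above, then the vMF error and the minimax error are both $\Theta(\theta/\sqrt\varepsilon)$.*

*Proof sketch.* Move the input around a great circle, and record the expectation of $(x_1+ix_2)^n$ at the output. The $n$th Fourier coefficient of this function is within $nR(\mathcal M)$ of $1$. Privacy keeps the coefficient away from $1$ when $n$ is of order $1/r$, which gives (a). Part (b) follows from Theorem 1, Lemma 2, and (a) at budget $1$. See Appendix A.3. □

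## 6 COMPARISON OF PROOFS

Table 1: What each proof uses.

| Step | Source | This paper |
|---|---|---|
| Privacy loss $O(\kappa\theta^2)$ | Bessel formula, then a limit of small $\theta$ and large $\kappa$ | $Z$ is decreasing |
| Upper bound on vMF error | Asymptotic expansion of a Bessel ratio | One substitution and Jensen's inequality |
| Lower bound on vMF error | The same expansion and concentration of the angle | A special case of Theorem 3(a) |
| Lower bound for all mechanisms | Inequality (1), packing, chain of inputs, Le Cam's method, $\varepsilon\to0$ | Inequality (1) and one Fourier coefficient |

The source's proof is the only earlier proof of the full theorem that we know. Its packing can be replaced by two points, which leaves a lower-bound argument of about the same length as ours. Compared with that trimmed version, our lower bound replaces the chain and the reduction to testing by a single average. The larger saving is in the first three rows, where the imported asymptotic theory disappears.

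## 7 CONCLUSION

Minimax optimality of vMF noise follows from two elementary properties of its normalizing integral and one Fourier identity. The proof is non-asymptotic, so it also applies at $\varepsilon=1$, the default budget in the source's experiments. For large $\varepsilon$ the optimal error decays exponentially. Theorem 3(a) and Proposition 6 bound the exponent from both sides but do not determine it.

## REFERENCES

D. E. Amos. Computation of modified Bessel functions and their ratios. *Mathematics of Computation*, 28:239–251, 1974.

Anonymous. Protecting direction while hiding position: Scale-invariant DP on the quaternion sphere. Submission to ICLR 2027, 2026.

R. F. Barber and J. C. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451, 2014.

S. Biswas, M. Dras, P. Faustini, N. Fernandes, A. McIver, C. Palamidessi, and P. Sadeghi. Comparing privacy notions for protection against reconstruction attacks in machine learning. arXiv:2502.04045, 2025.

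J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47:119–137, 1979.

X. Chang, Y. Jiang, C. Mostajeran, and Q. Hu. Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.

DLMF. *NIST Digital Library of Mathematical Functions*. https://dlmf.nist.gov.

J. Dong, W. J. Su, and L. Zhang. A central limit theorem for differentially private query answering. arXiv:2103.08721, 2021.

Q. Geng and P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186, 2012.

Q. Geng, W. Ding, R. Guo, and S. Kumar. Optimal noise-adding mechanism in additive differential privacy. In *AISTATS*, 2019.

C. Guo, B. Karrer, K. Chaudhuri, and L. van der Maaten. Bounding training data reconstruction in private (deep) learning. In *ICML*, 2022.

T. Kitagawa and J. Rowley. von Mises-Fisher distributions and their statistical divergence. arXiv:2202.05192, 2022.

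K. V. Mardia and P. E. Jupp. *Directional Statistics*. Wiley, 2000.

I. Mironov. Rényi differential privacy. In *IEEE CSF*, pp. 263–275, 2017.

B. Weggenmann and F. Kerschbaum. Differential privacy for directional data. In *ACM CCS*, 2021.

A. Zygmund. *Trigonometric Series*, Volume I. Cambridge University Press, 2nd edition, 1959.

## A APPENDIX

### A.1 PROOF OF THEOREM 1

The vector $w=\alpha u+(1-\alpha)v$ has length $\gamma\ge1$. Taking $w/\gamma$ as the pole,

$$\int f_{u,\kappa}^\alpha f_{v,\kappa}^{1-\alpha}=\frac1{Z(\kappa)}\int e^{-\kappa+\kappa w^\top x}\,dx=e^{\kappa(\gamma-1)}\frac{Z(\kappa\gamma)}{Z(\kappa)} .$$

This is the identity in (2). The inequality follows from $Z(\kappa\gamma)\le Z(\kappa)$ and

$$\gamma-1\le\tfrac12(\gamma^2-1)\le\tfrac12\alpha(\alpha-1)\,\angle(u,v)^2. \qquad\square$$

### A.2 PROOF OF LEMMA 2

For $0\le\psi\le\pi/2$ we have $\sin^2\psi\ge1-\cos\psi$ and $0\le\sin2\psi\le2\sin\psi$. Substituting $\varphi=2\psi$ therefore gives

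$$Z(\kappa/2)=2\int_0^{\pi/2}e^{-\kappa\sin^2\psi}\sin^{d-2}(2\psi)\,d\psi\le2^{d-1}Z(\kappa).$$

Let $\Phi=\angle(\mathcal M_\kappa(u),u)$. Since $\Phi^2/\pi^2\le\sin^2(\Phi/2)=(1-\cos\Phi)/2$, Jensen's inequality gives

$$e^{\kappa(\mathbb E\Phi)^2/\pi^2}\le\mathbb E\,e^{\kappa(1-\cos\Phi)/2}=\frac{Z(\kappa/2)}{Z(\kappa)}\le2^{d-1}. \tag{3}$$

Take logarithms and use $\log2<1$. □

### A.3 PROOF OF THEOREM 3

**Part (a).** Write $R=R(\mathcal M)$, $n=\lceil2\pi\sqrt\varepsilon/\theta\rceil$, and $h=\min\{\theta,\pi/n\}$. Let $u_t=(\cos t,\sin t,0,\dots,0)$ and $g(x)=(x_1+ix_2)^n$, and define

$$F(t)=\mathbb E\,g(\mathcal M(u_t)),\qquad c=\frac1{2\pi}\int_0^{2\pi}F(t)e^{-int}\,dt .$$

*Accuracy.* The map $z\mapsto z^n$ is $n$-Lipschitz on the unit disc, so $|g(x)-e^{int}|\le n\,\angle(x,u_t)$. Hence $|F(t)-e^{int}|\le nR$, and

$$|c-1|\le nR. \tag{4}$$

*Privacy.* The inputs $u_t$ and $u_{t+h}$ are adjacent and $|g|\le1$, so (1) gives $|F(t+h)-F(t)|\le2\tau$. This difference has $n$th Fourier coefficient $(e^{inh}-1)c$. Hence

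$$|c|\sin(nh/2)\le\tau. \tag{5}$$

Since $nh\le\pi$ and $\tau\le\sqrt\varepsilon$, we have $\sin(nh/2)\ge nh/\pi\ge\min\{2\tau,1\}$. By (4) and (5),

$$1-nR\le|c|\le\max\{\tfrac12,\tau\}\le1-\tfrac12e^{-\varepsilon}.$$

Finally $n\le(1+2\pi)/r$, so $R\ge e^{-\varepsilon}/(2n)\ge e^{-\varepsilon}r/15$.

**Part (b).** Theorem 1 gives privacy. Lemma 2 and the trivial bound $R(\mathcal M_{\kappa_0})\le\pi$ give the upper estimate. By Theorem 1, the same mechanism is also $(\alpha,1)$-RDP at sensitivity $\theta/\sqrt\varepsilon$. Part (a) with these parameters gives $R(\mathcal M_{\kappa_0})\ge r/(15e)\ge r/41$. □

### A.4 PROOF OF INEQUALITY (1)

We include the standard argument. Apply Jensen's inequality to the convex decreasing function $s\mapsto s^{-1/(2\alpha-2)}$:

$$B:=\int\sqrt{pq}=\mathbb E_p\big[(p/q)^{-1/2}\big]\ge\Big(\mathbb E_p\big[(p/q)^{\alpha-1}\big]\Big)^{-1/(2\alpha-2)}\ge e^{-\varepsilon/2}.$$

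By Cauchy–Schwarz,

$$\Big(\int|p-q|\Big)^2\le\int(\sqrt p-\sqrt q)^2\int(\sqrt p+\sqrt q)^2=4(1-B^2)\le4\tau^2. \qquad\square$$

## B SUPPORTING RESULTS

These results connect our statements to the source's formulation and establish the range of validity.

### B.1 THE BESSEL FORM

**Remark 4 (The source's Theorem 1).** Put $\nu=d/2-1$. The integral representation

$$I_\nu(\kappa)=\frac{(\kappa/2)^\nu}{\sqrt\pi\,\Gamma(\nu+\frac12)}\int_0^\pi e^{\kappa\cos\varphi}\sin^{2\nu}\varphi\,d\varphi$$

(DLMF, Eq. 10.32.2) shows that $e^\kappa Z(\kappa)$ is a constant multiple of $\kappa^{-\nu}I_\nu(\kappa)$. The identity in (2) thus reads

$$D_\alpha=\frac{\log I_\nu(\kappa\gamma)-\log I_\nu(\kappa)-\nu\log\gamma}{\alpha-1}.$$

For $d=3$, direct integration gives $e^\kappa Z(\kappa)=2\sinh(\kappa)/\kappa$, which yields the source's formula on $\mathbb S^2$. In every dimension, $e^\kappa Z(\kappa)=\int_0^\pi\cosh(\kappa\cos\varphi)\sin^{d-2}\varphi\,d\varphi$ is increasing. The divergence therefore increases with $\angle(u,v)$, and its value at angle $\theta\le\pi$ is the exact RDP parameter.

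### B.2 EXACT CALIBRATION

**Proposition 5 (Spending the whole budget).** *Let $\theta\le\pi$, and suppose $D_\alpha(f_{u,\kappa}\|f_{v,\kappa})=\varepsilon$ when $\angle(u,v)=\theta$. Then*

$$\frac r{41\sqrt{2d+3}}\le R(\mathcal M_\kappa)\le\pi\sqrt{\alpha(d-1)}\;r .$$

*Proof.* Theorem 1 gives $\kappa\ge\kappa_0$, so the upper bound follows from Lemma 2 and $R\le\pi$.

For the lower bound, let $X\sim f_{u,\kappa}$ and $\Phi=\angle(X,u)$. By symmetry, $\mathbb EX=(\mathbb E\cos\Phi)u$. By (3) and Jensen's inequality, $\kappa\,\mathbb E(1-\cos\Phi)\le2(d-1)$. Applying Jensen's inequality in the definition of $D_\alpha$ gives

$$\varepsilon\ge\mathbb E\log\frac{f_{u,\kappa}(X)}{f_{v,\kappa}(X)}=(1-\cos\theta)\,\kappa\,\mathbb E\cos\Phi\ge(1-\cos\theta)\big(\kappa-2(d-1)\big).$$

Since $1-\cos\theta\ge2\theta^2/\pi^2\ge\theta^2/5$, it follows that

$$\kappa\le2(d-1)+5\varepsilon/\theta^2\le(2d+3)/r^2.$$

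By Theorem 1, $\mathcal M_\kappa$ is $(2,1)$-RDP at sensitivity $\kappa^{-1/2}$. Theorem 3(a) now gives $R(\mathcal M_\kappa)\ge\min\{1,\kappa^{-1/2}\}/41\ge r/(41\sqrt{2d+3})$. □

### B.3 THE RANGE OF THE THEOREM

Geng & Viswanath (2012) showed that, under pure DP on the line, the optimal error decays exponentially for large $\varepsilon$. A mixture of two vMF distributions exhibits the same effect here.

**Proposition 6 (Both boundedness conditions are necessary).** *There are $C,c'>0$, depending only on $d$ and $\alpha$, such that for all $\theta>0$ and $\varepsilon\ge\alpha/2$, some $(\alpha,\varepsilon)$-RDP mechanism satisfies $R(\mathcal M)\le C\theta e^{-c'\varepsilon}$. Consequently, the minimax error is $\Omega(\theta/\sqrt\varepsilon)$ uniformly on a set of pairs $(\theta,\varepsilon)$ if and only if both $\varepsilon$ and $\theta/\sqrt\varepsilon$ are bounded on that set.*

*Proof.* Let $\kappa=\theta^{-2}$. For an integer $j\ge0$, let $\mathcal M$ have output density

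$$p_u=2^{-j}f_{u,\kappa}+(1-2^{-j})f_{u,4^j\kappa}.$$

Lemma 2 gives $R(\mathcal M)\le2^{1-j}\pi\sqrt{d-1}\,\theta$. It also gives $Z(\kappa)/Z(4^j\kappa)\le4^{(d-1)j}$, so pointwise

$$2^{-j}f_{u,\kappa}\le p_u\le4^{(d-1)j}f_{u,\kappa}.$$

Insert these bounds into $\int p_u^\alpha p_v^{1-\alpha}$ and apply Theorem 1. For adjacent $u,v$ this yields

$$D_\alpha(p_u\|p_v)\le\frac\alpha2+bj,\qquad b=\Big(1+\frac{2\alpha(d-1)}{\alpha-1}\Big)\log2 .$$

Choosing $j=\lfloor(\varepsilon-\alpha/2)/b\rfloor$ proves the first claim.

For the second claim, sufficiency is Theorem 3(a). If $\theta/\sqrt\varepsilon$ is unbounded, the lower bound fails because $R\le\pi$. If $\varepsilon$ is unbounded, it fails by the first claim, because $\sqrt\varepsilon\,e^{-c'\varepsilon}\to0$. □
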